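# Optimality of Iterative Reweighting and the Price of Linearization for Nonconvex and Nonsmooth Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iteratively reweighted algorithms replace a nonconvex problem by a sequence of convex ones, which are either solved exactly or linearized. We determine the worst-case cost of both approaches for least squares with a fixed concave penalty, from a class that includes the log-sum, MCP and SCAD penalties. Let $m$ be the maximal concavity of the penalty, let $L\ge 2m$ bound the squared norm of the matrix, and let $\Delta$ bound the initial objective gap. For small $\varepsilon$ and unrestricted dimension, finding an $\varepsilon$-critical point takes $\Theta(m\Delta/\varepsilon^2)$ calls to an oracle that exactly minimizes the least squares term plus an arbitrary convex function. Thus classical iteratively reweighted $\ell_1$ minimization is optimal for this oracle. With matrix–vector products alone, the cost is $\Theta(\sqrt{Lm}\,\Delta/\varepsilon^2)$. Both lower bounds hold for all randomized algorithms, in exact arithmetic and in polynomial dimension.

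**Keywords:** iteratively reweighted algorithm; linearization; nonconvex optimization; oracle complexity; spiked random matrix

**MSC:** 90C26; 90C60; 65K05

## 1. Introduction

We study the penalized least squares problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+\sum_{i=1}^n\phi(|x_i|),\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1}$$

with a fixed and known penalty of the following kind.

**Assumption 1.** The function $\phi:[0,\infty)\to\mathbb R$ is concave, nondecreasing and differentiable, and $\phi'$ is $m$-Lipschitz with $m>0$. With $\mu=\phi'(0)$, there are $t_*,\kappa\ge0$ such that $\phi'=\mu$ on $[0,t_*]$ and $\phi'(t_*+t)\le\mu-mt+\kappa t^2$ for $t\ge0$.

The penalties $\log(1+\rho t)$, $t/(1+\rho t)$ and $(t+\rho)^q$, with $\rho>0$ and $0<q<1$, appear in the work of Yeo and Kang [1]. They satisfy the assumption with $t_*=0$, as does MCP [2]. SCAD [3] satisfies it with $t_*$ equal to its first knot. We start from $x^0=t_*\mathbf 1$ and denote by $\mathcal F(L,\Delta)$ the instances of (1), of any dimension, with $\|A\|^2\le L$ and $F(x^0)-\inf F\le\Delta$.

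The iteratively reweighted $\ell_1$ algorithm (IRL1) [4] solves a weighted lasso problem at each step. The iterative convex majorization–minimization method (ICMM) of Ochs et al. [5] allows other convex majorizers. Yeo and Kang [1] avoid the inner solver by linearizing $f$, prove convergence to a critical point, and propose inertia as a next step. This leaves two questions. Can a better choice of convex subproblems substantially reduce their number? How much is lost by giving up exact solutions?

Lower bounds for nonconvex optimization usually rely on specially designed chain functions [6]. Zhou and Gu [7] obtained the order $\sqrt{Lm}\Delta/\varepsilon^2$ in this way for linear-span methods on smooth weakly convex functions. Sharp bounds under higher-order smoothness were found recently [8,9], and [10] treats the $\varepsilon^{-2}$ barrier for deterministic methods on composite and constrained problems. Woodworth and Srebro [11] handled proximal oracles for convex finite sums by using functions with flat regions.

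These constructions do not apply to randomized algorithms for (1). A quadratic has no flat regions in which to hide a direction, and the penalty cannot be rotated. An unrotated chain is easily learned: three products determine a tridiagonal matrix. Exact subproblems add a further difficulty, since one answer depends on the whole matrix.

We answer both questions for $L\ge2m$ and sufficiently small $\varepsilon$.

- Every randomized algorithm needs $\Omega(m\Delta/\varepsilon^2)$ exact minimizations of $f+q$, however it chooses the convex functions $q$ (Theorem 1). IRL1 attains this order.
- Every randomized algorithm needs $\Omega(\sqrt{Lm}\Delta/\varepsilon^2)$ rounds of matrix–vector products, even with polynomially many products per round (Theorem 2). An inertial linearized IRL1 attains this order with one product per round.

To our knowledge, both lower bounds are new. The upper bounds are of a known type.

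Our instances hide a chain of sparse vectors in Gaussian matrices. The noise conceals the chain from the algorithm, but is too weak on sparse vectors to create other critical points that end the chain early. Spiked matrices and truncated likelihood ratios were used for eigenvector lower bounds by Simchowitz et al. [12]. Our second-moment calculation is related to the Franz–Parisi criterion [13], and our continuation argument to the overlap gap method [14]. For Theorem 2, we combine slow convex chains [6,7] with Kilian's randomization of a matrix product [15]. Scheduled disclosure of hidden rotations also appears in [9].

Section 2 defines the oracles and gives the upper bounds. Section 3 proves the lower bounds, Section 4 discusses their scope, and Section 5 concludes.

## 2. Background

### 2.1. Mathematical Preliminary

We write $\|\cd\|$ for the Euclidean or operator norm and $P_V$ for the orthogonal projector onto $V$. Tuples of matrices carry the Frobenius inner product. The letters $c,C$ denote positive absolute constants.

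The function $\phi(|t|)+mt^2/2$ is convex, and $\partial\phi(|\cd|)(t)=\phi'(|t|)\,\partial|t|$. A point is *$\varepsilon$-critical* if $\operatorname{dist}(0,\partial F(x))\le\varepsilon$.

**Definition 1.** In an *exact call*, the algorithm submits a proper, lower semicontinuous, convex function $q$. It receives a minimizer $x$ of $f+q$, if one exists, and $\nabla f(x)$. In the *linearized model*, the algorithm knows $b$, and in a *round of width $\mathsf w$* it multiplies at most $\mathsf w$ vectors by $A$ or $A^T$.

Algorithms are arbitrary measurable randomized procedures. Their computation is free, and they may output any point. Exact calls include gradient evaluations, proximal steps, all ICMM steps, and least squares solutions on any active set.

Let $\|E\|_{(k)}$ be the maximum of $y^TEx$ over $k$-sparse unit vectors, and put $\|x\|_*=\|x\|+\|x\|_1/\sqrt k$. Sorting the entries of $x$ by size splits it into $k$-sparse pieces whose norms sum to at most $\|x\|_*$. Hence

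$$|y^TEx|\le\|E\|_{(k)}\|y\|_*\|x\|_*. \tag{2}$$

A *Gaussian matrix* will mean a symmetric matrix, divided into $d\times d$ blocks, with density proportional to $\exp(-d\|G\|_F^2/4)$. By standard net arguments [16], each block $G'$ satisfies

$$\|G'\|\le3,\qquad \|G'\|_{(pd)}\le C\sqrt{p\log(e/p)}, \tag{3}$$

except with probability $Ce^{-cpd}$.

### 2.2. Iteratively Reweighted Algorithms

With $w^t=\phi'(|x^t|)$, IRL1 takes $x^{t+1}\in\arg\min_x f(x)+\langle w^t,|x|\rangle$.

**Proposition 1.** *On $\mathcal F(L,\Delta)$, IRL1 finds an $\varepsilon$-critical point within $2m\Delta/\varepsilon^2+1$ exact calls.*

**Proof.** Optimality gives $\operatorname{dist}(0,\partial F(x^{t+1}))\le\|w^{t+1}-w^t\|$. Since $\phi'$ is monotone and $m$-Lipschitz,

$$\phi(s)+\phi'(s)(t-s)-\phi(t)\ge\frac{|\phi'(t)-\phi'(s)|^2}{2m}.$$

Each step therefore lowers $F$ by at least $\|w^{t+1}-w^t\|^2/(2m)$. □

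The next method is a reweighted form of the accelerated proximal point scheme of [17]. Define

$$F_t(x)=f(x)+\sum_i\phi(|x_i^t|)+\langle w^t,|x|-|x^t|\rangle+\tfrac m2\|x-x^t\|^2.$$

A *sweep* consists of $\lceil4\sqrt{L/m}\rceil$ steps of FISTA [18] on $F_t$, with step size $1/(L+m)$. Each step is a shrinkage operation.

**Algorithm 1** (inertial linearized IRL1).

1. Obtain $x^{t+1}$ by one sweep from $x^t$. Repeat until $F(x^t)-F(x^{t+1})\le\varepsilon^2/(100m)$.
2. Keeping the last $F_t$, perform $\lceil\log_2(L/m)\rceil$ more sweeps and one proximal gradient step.

**Proposition 2.** *For $L\ge m$, Algorithm 1 finds an $\varepsilon$-critical point on $\mathcal F(L,\Delta)$ with $O\big(\sqrt{L/m}\,(m\Delta/\varepsilon^2+\log(2L/m))\big)$ products.*

**Proof.** After $j$ steps from distance $R$ to the minimizer, FISTA has gap at most $2(L+m)R^2/(j+1)^2$ [18, Theorem 4.4]. By strong convexity, a sweep halves the gap.

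Put $g=F(x^t)-\min F_t$. Since $F_t\ge F$, we have $F(x^t)-F(x^{t+1})\ge g/2$. Step 1 thus ends within $100m\Delta/\varepsilon^2+1$ sweeps, with $g\le\varepsilon^2/(50m)$. The further sweeps reduce the gap to at most $gm/(2L)$. The final point $z$ consequently satisfies $\operatorname{dist}(0,\partial F_t(z))\le\sqrt{2mg}$ and $\|z-x^t\|\le2\sqrt{2g/m}$. Hence

$$\operatorname{dist}(0,\partial F(z))\le\sqrt{2mg}+2m\|z-x^t\|\le\varepsilon.\qquad\square$$

## 3. Proposed Instances and Their Analysis

Set $\eta=10^{-4}$ and $\lambda=1/20$. Choose $p\le\eta$, with $1/p$ an integer, so that the second bound in (3) is at most $\eta\lambda/8$. Put

$$\theta=\sqrt p,\qquad \delta=\tfrac12(\theta/4)^4,\qquad K=\lceil4/\delta^2\rceil+1.$$

We later choose three more absolute constants: a small $\alpha$, a large $\beta$, and finally a large $\Gamma_0\ge128/(p\eta^2)$. For $L>m$, let

$$\vartheta=1-\frac mL,\qquad \Gamma=\frac{\Gamma_0}{\vartheta},\qquad \varsigma=\frac{\Gamma\varepsilon}{\eta m},\qquad N=\Big\lfloor\frac{\eta^2m\Delta}{33\Gamma\varepsilon^2}\Big\rfloor,\qquad \ell=\lfloor\sqrt{L/m}\rfloor.$$

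The block size $d$ is a large multiple of $1/p$, and $k=pd$. An event is *overwhelmingly likely* if it fails with probability at most $e^{-cd}$ once $d$ exceeds a polynomial in $N,\ell,\mathsf w$. By fixing the random seed, we may treat algorithms as deterministic.

### 3.1. A Chain of Sparse Vectors

Define

$$\pi(t)=\frac{\Gamma}{m\varsigma^2}\big[\phi(|t_*+\varsigma t|)-\phi(t_*)-\mu\varsigma t\big]+\frac\Gamma2t^2,$$

and let $\Pi(x)$ be the sum of $\pi$ over the entries of $x$. By Assumption 1, $\pi$ is convex and, with $\hat\kappa=\Gamma\kappa\varsigma/m$,

$$\pi\ge\pi(0)=0,\qquad \pi(t)\ge\tfrac\Gamma2t^2\ \ (t<0),\qquad \partial\pi(t)\subset(-\infty,\hat\kappa t^2]. \tag{4}$$

Consider any function

$$\Psi(x)=\tfrac12x^T(H-\Gamma I)x-g^Tx+\Pi(x)+\text{const},\qquad H\succ0.$$

It becomes an instance of (1) if we choose

$$A^TA=\frac m\Gamma H,\qquad \nabla f(x^0)=-\mu\mathbf 1-\frac{m\varsigma}{\Gamma}g. \tag{5}$$

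Indeed, $F(x^0+\varsigma x)=(m\varsigma^2/\Gamma)\Psi(x)+\text{const}$. Thus $\varepsilon$-critical points of $F$ correspond to $\eta$-critical points of $\Psi$. The instance belongs to $\mathcal F(L,\Delta)$ provided that

$$\|H\|\le\Gamma+\Gamma_0\ell^2,\qquad \Psi(0)-\inf\Psi\le33N. \tag{6}$$

Split $\{1,\dots,d\}$ into $k$ groups of size $1/p$. Let $\bar u_i$ equal $k^{-1/2}$ at one uniformly chosen position in each group, and zero elsewhere. All choices are independent, for $i=1,\dots,N$. Put $u_i=\bar u_i-pk^{-1/2}\mathbf 1$. Then $\|u_i\|^2=\langle u_i,\bar u_i\rangle=1-p$. For an independent copy $u_i'$, the variable $k\langle u_i,u_i'\rangle$ is a centered $\mathrm{Bin}(k,p)$ variable. Therefore

$$\mathbb E\exp\big(dt|\langle u_i,u_i'\rangle|\big)\le2e^{dt^2}\qquad(0\le t\le p). \tag{7}$$

From now on, $x=(x_1,\dots,x_N)$ has blocks $x_i\in\mathbb R^d$. Write $z_i=\langle u_i,x_i\rangle$ and $\sigma_i=\langle\mathbf 1,x_i\rangle/\sqrt k$, and define

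$$\psi(x)=\sum_{i=1}^N\Big(\tfrac14\|x_i\|^2+16(\sigma_i-1)^2\Big)-z_1,$$

$$\Psi_0(x)=\psi(x)-\sum_{i<N}z_iz_{i+1}+\tfrac12x^TEx+\Pi(x). \tag{8}$$

**Proposition 3** (critical points reveal the last vector). *Let $E$ be symmetric with $\sum_j\|E_{ij}\|_{(k)}\le\eta$ for every $i$, and let $\sqrt k\ge\hat\kappa/\eta$. Then:*

1. *$\Psi_0(0)-\inf\Psi_0\le33N$.*
2. *Every $r\in\partial\Psi_0(x)$ satisfies $\langle r,x\rangle\ge\frac14\|x\|^2-17N$.*
3. *If such an $r$ has $\|r\|\le1/100$, then $\|x_N\|\le8$ and $z_N\ge1/2$.*

**Proof.** Let $a_i=\|x_i\|_1/\sqrt k$, and let $a_i^-$ be the same quantity for the negative part of $x_i$. Then

$$a_i=\sigma_i+2a_i^-,\qquad |z_i|\le a_i,\qquad z_i\ge-pa_i-a_i^-,\qquad \Pi(x_i)\ge\tfrac12\Gamma p\,(a_i^-)^2.$$

Consequently,

$$e_i:=\tfrac12\|x_i\|^2+8a_i^2+\tfrac12\Pi(x_i)\le\tfrac12\|x_i\|^2+16\sigma_i^2+\Pi(x_i).$$

Also $\|x_i\|_*^2\le3e_i$, so (2) gives $|x^TEx|\le3\eta\sum e_i$. Using $16(\sigma-1)^2\ge8\sigma^2-16$, we get

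$$\Psi_0(x)\ge(\tfrac12-\tfrac18-\tfrac32\eta)\sum e_i-17N\ge-17N.$$

Since $\Psi_0(0)=16N$, part 1 follows.

Set $z_0=a_0=1$ and $z_{N+1}=a_{N+1}=0$. A subgradient has blocks

$$r_i\in\tfrac12x_i+32(\sigma_i-1)\mathbf 1/\sqrt k-(z_{i-1}+z_{i+1})u_i+(Ex)_i+\partial\Pi(x_i). \tag{9}$$

Pairing with $x_i$ gives

$$\langle r_i,x_i\rangle\ge e_i-16-a_i(a_{i-1}+a_{i+1})+\langle x_i,(Ex)_i\rangle. \tag{10}$$

The sum of the right-hand sides is at least $(\frac34-3\eta)\sum e_i-17N$, which proves part 2.

Now let $\|r\|\le1/100$ and $\bar e=\max e_i$. If $\bar e>32$, then (10) at a maximizing index yields

$$\bar e\le16+\bar e/4+3\eta\bar e+\sqrt{2\bar e}/100<\bar e,$$

a contradiction. Hence $\|x_i\|\le8$, $a_i\le2$, $a_i^-\le\eta$ and $z_i\ge-3\eta$ for all $i$.

Pair (9) with $\bar u_i-x_i$. We have $\langle\mathbf 1,\bar u_i\rangle=\sqrt k$, $\|\bar u_i\|_*=2$, and $\Pi(\bar u_i)\le\hat\kappa/\sqrt k\le\eta$. Convexity of $\Pi$ gives

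$$(z_{i-1}+z_{i+1})(1-p-z_i)\le\tfrac18+121\eta+\tfrac9{100}<0.23.$$

If $z_{i-1}\ge1/2>z_i$, the left side is at least $(\frac12-3\eta)(\frac12-\eta)>0.24$. Induction from $z_0=1$ proves part 3. □

### 3.2. An Information Barrier

For $j<N$, let

$$M_j=G_j+\lambda(u_ju_{j+1}^T+u_{j+1}u_j^T).$$

Here the $G_j$ are independent Gaussian matrices, and $G_j$ acts on a set of blocks that includes $j$ and $j+1$. We regard $u_i$ as supported in block $i$.

Let $\mathcal M_R$ be the set of tuples $M=(M_j)$ all of whose blocks have norm at most $R$. Let $\mathcal G$ be the overwhelmingly likely event that all blocks of all $G_j$ satisfy (3). On $\mathcal G$, we have $M\in\mathcal M_4$.

**Definition 2.** A *transcript* is a measurable function $\tau$ of $M\in\mathcal M_6$, allowed also to depend on $u_1$, that determines subspaces $V_j$ and the restrictions $M_j|_{V_j}$. Let $\mathcal A_\tau$ be the affine space of tuples with these restrictions. The transcript is *$\Lambda$-regular* if:

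- its level sets are the sets $\mathcal A_\tau\cap\mathcal M_6$;
- Lebesgue measure on $\mathcal M_6$ is a mixture of measures $J_\tau(M)\,dM$ on these level sets;
- $J_\tau(M)\le\Lambda J_\tau(M')$ whenever $M,M'$ lie in the level set and every $M_j-M_j'$ has rank at most four.

By Fubini's theorem, adaptively chosen products with the $M_j$ give a regular transcript with $J_\tau=\Lambda=1$.

For a tuple $S$ of symmetric matrices, let $\mathbb E_S$ denote expectation under $M=G+S$. Define

$$\mathcal PS=\big(S_j-P_{V_j^\perp}S_jP_{V_j^\perp}\big)_j,\qquad \mathcal L_S=\exp\Big(\tfrac d2\langle\mathcal PS,M\rangle-\tfrac d4\|\mathcal PS\|_F^2\Big).$$

The quantity $\mathcal L_S$ is a function of $\tau$, and

$$\mathcal L_S\mathcal L_{S'}=\mathcal L_{S+S'}\exp\big(\tfrac d2\langle\mathcal PS,\mathcal PS'\rangle\big). \tag{11}$$

**Lemma 1.** *Let $\tau$ be $\Lambda$-regular, and let each $S_j-S_j'$ have rank at most four and norm at most one. For $R\le5$ and any nonnegative function $\chi$ of $\tau$,*

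$$\mathbb E_S[\chi\,1_{\mathcal M_R}]\le\Lambda\,\mathbb E_{S'}\big[\chi\,(\mathcal L_S/\mathcal L_{S'})\,1_{\mathcal M_{R+1}}\big].$$

**Proof.** On each $\mathcal A_\tau$, substitute $M'=M+(I-\mathcal P)(S'-S)$. This translation maps $\mathcal M_R$ into $\mathcal M_{R+1}$, and $J_\tau(M)\le\Lambda J_\tau(M')$. The Gaussian density at $M-S$ equals $\mathcal L_S/\mathcal L_{S'}$ times the density at $M'-S'$. □

Call the index $j$ *quiet* if $\|P_{V_j}u_j\|\le\theta$ and $\|P_{V_j}u_{j+1}\|\le\theta$.

**Proposition 4** (barrier). *Let $\tau$ be $\Lambda$-regular. Let $X_j\subset\mathbb R^d$ be subspaces of dimension at most $r$, determined by $\tau$ and $u_1$, with $X_j$ containing the block-$j$ components of $V_{j-1}$ and $V_j$. Suppose that $d\ge C(\log\Lambda+Nr\log N)$. Outside an event of probability $e^{-cd}$, the following holds when $M\in\mathcal M_4$: if $i+K\le N$ and all $j\ge i$ are quiet, then*

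$$\|P_{X_j}u_j\|\le\theta/4\qquad\text{for all }j\ge i+K.$$

**Proof.** Choose orthonormal bases of the $X_j$ as functions of $\tau$ and $u_1$. Partition the unit ball of $\mathbb R^r$ into at most $(5/\iota)^r$ cells of diameter at most $\iota=\delta/(20N)$. Let $h_j$ be the smaller of $\theta^2$ and the supremum of the squared norm on the cell containing the coordinates of $P_{X_j}u_j$. Put $h_{N+1}=0$. We first show that, outside the stated event, quietness of all $j\ge i$ implies

$$\sum_{j>i}h_j^2\le h_i+h_{i+1}+\delta. \tag{12}$$

Fix $i$, the vectors $u_1,\dots,u_i$, and a choice of cells that violates (12). The $h_j$ are now deterministic. Write $u=(u_j)_{j>i}$. Split the mean of $M$ as $S^0+S(u)$, where $S^0$ contains the components with $j<i$. Let $\chi(\tau,u)$ indicate that all $j\ge i$ are quiet and that the chosen cells occur. Define the measure

$$\nu_\tau(du)=\mathcal L_{S(u)}\,\chi(\tau,u)\,\mathbb P(du),$$

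with total mass $|\nu_\tau|$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\mathbb P(\chi=1,\ M\in\mathcal M_4)\le\Lambda\,\big(\mathbb E_{S^0}[\,|\nu_\tau|^2\,1_{\mathcal M_5}]\big)^{1/2}. \tag{13}$$

For two samples $u,u'$, put $o_j=\langle u_j,u_j'\rangle$, with $u_i'=u_i$. Under the normalized measure $\nu_\tau\otimes\nu_\tau$, the mean of $o_j$ is the squared norm of the mean of $u_j$. By the cell condition, it is at least $h_j-2\iota$. Jensen's inequality yields

$$|\nu_\tau|^2\le e^{dN\iota}\iint\exp\Big(\frac d4\sum_{j>i}h_j(o_j-h_j)\Big)\,\nu_\tau(du)\,\nu_\tau(du'). \tag{14}$$

With $P=P_{V_j}$, component $j$ contributes to $\langle\mathcal PS(u),\mathcal PS(u')\rangle$ the amount

$$2\lambda^2\Big[o_j\langle Pu_{j+1},u_{j+1}'\rangle+o_{j+1}\langle Pu_j,u_j'\rangle-\langle Pu_j,u_j'\rangle\langle Pu_{j+1},u_{j+1}'\rangle-\langle Pu_j,u_{j+1}'\rangle\langle Pu_{j+1},u_j'\rangle\Big].$$

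When $\chi=1$, we have $\|Pu_j\|^2\le h_j$ and $\|Pu_{j+1}\|^2\le h_{j+1}$. For two such samples, the contribution is therefore at most

$$2\lambda^2\big(|o_j|h_{j+1}+|o_{j+1}|h_j+2h_jh_{j+1}\big).$$

Insert this bound and (11) into (14). By Lemma 1, $\mathbb E_{S^0}[\mathcal L_{S(u)+S(u')}1_{\mathcal M_5}]\le\Lambda$. It remains to integrate over independent samples from the prior. We use $|o_i|\le1$ and, for $j>i$, inequality (7) with

$$\gamma_j=h_j/4+\lambda^2(h_{j-1}+h_{j+1})\le p.$$

The second moment in (13) is then at most $\Lambda2^Ne^{dQ}$, where

$$Q=N\iota+\sum_{j>i}\big(\gamma_j^2-\tfrac14h_j^2\big)+\lambda^2h_{i+1}+2\lambda^2\sum_{j\ge i}h_jh_{j+1}.$$

Write $\Sigma=\sum_{j>i}h_j^2$. Since $\sum\gamma_j^2\le\Sigma/8+8\lambda^4(\Sigma+h_i^2)$ and $\lambda=1/20$,

$$Q\le N\iota-\tfrac1{10}(\Sigma-h_i-h_{i+1})\le-\delta/20.$$

A union bound over $i$ and at most $(5/\iota)^{Nr}$ choices of cells proves (12).

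Finally, (12) gives $\sum_{j>i}h_j^2\le1$. Some $i'$ with $i<i'<i+K$ therefore has $h_{i'}+h_{i'+1}\le2/\sqrt{K-1}\le\delta$. Applying (12) at $i'$ gives $h_j^2\le2\delta=(\theta/4)^4$ for $j\ge i+K$. □

### 3.3. Exact Convex Subproblems

An exact solution might pass a signal along the whole chain at geometrically decreasing amplitudes. To prevent this, we let noise from one part of the chain reach the next part.

Each $M_j$ now acts on all $N$ blocks. Divide the indices $j$ into consecutive groups of $2K$. The first $K$ indices in a group are *probes*, and the others are *guards*. Let $D_j$ multiply block $a$ by $\omega_{ja}$, where

$$\omega_{ja}=\begin{cases}1,&a\in\{j,j+1\},\\ \alpha,&j\text{ is a guard and }j-2K\le a<j,\\ \alpha/N,&j\text{ is a guard, otherwise},\\ \alpha/N^2,&j\text{ is a probe, otherwise}.\end{cases}$$

Take

$$\Psi(x)=\psi(x)-\frac1{2\lambda}\sum_jx^TD_jM_jD_jx+\Pi(x). \tag{15}$$

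This is (8) with $E=-\lambda^{-1}\sum D_jG_jD_j$. In each row and column of $\omega$, the weights other than one sum to at most $(2K+1)\alpha$. On $\mathcal G$, it follows that

$$\sum_{a'}\|E_{aa'}\|_{(k)}\le\eta/2+15(2K+1)\alpha/\lambda\le\eta$$

for small $\alpha$. So Proposition 3 applies.

The matrix in (5) is $H(M)=\Gamma I+\nabla^2\psi-\lambda^{-1}\sum D_jM_jD_j$. For large $\Gamma_0$,

$$\|H(M)-\Gamma I\|\le\Gamma_0/8\qquad(M\in\mathcal M_6). \tag{16}$$

Thus (6) holds on $\mathcal G$.

We give $u_1$ to the algorithm. After rescaling and absorbing the linear term, an exact call minimizes $\frac12x^TH(M)x+q(x)$. Together with its answer $x$, we reveal all vectors $M_jD_jx$. If $V$ is the span of the answers so far, then $V_j=D_jV$.

The analysis also uses *partial calls*. Let $M^0$ be the element of $\mathcal A_\tau\cap\mathcal M_6$ of least Frobenius norm, and write $M=M^0+B$. Then $B_j$ vanishes on $V_j$. For $s\in[0,1]^{N-1}$, put

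$$H^s=H\big((M_j^0+s_jB_j)_j\big),\qquad x(s)=\arg\min_x\tfrac12x^TH^sx+q(x).$$

The matrix $H^s$ also satisfies (16). The partial call reveals $x(s)$, and reveals $M_jD_jx(s)$ only when $s_j>0$. The choice $s=\mathbf 1$ is the exact call.

**Lemma 2.** *A transcript of $T$ exact or partial calls is $3^{4NT}$-regular.*

**Proof.** We refine each level set by one call. For $w\in V^\perp$, let $\xi(w)$ minimize $\frac12x^TH^0x-w^Tx+q(x)$. This map is known and is $(2/\Gamma)$-Lipschitz.

If $s=0$ or $\xi(0)\in V$, the answer is $\xi(0)$ and nothing is revealed. Otherwise $x(s)\notin V$ for every $M$, because $H^s=H^0$ on $V$.

Consider only the indices with $s_j>0$. For $z=(z_j)$ with $z_j\in V_j^\perp$, put

$$w(z)=\lambda^{-1}\sum_js_jD_jz_j,\qquad y_j(z)=P_{V_j^\perp}D_j\,\xi(w(z)).$$

By uniqueness of the minimizer, the system $z_j=B_jy_j(z)$ has exactly one solution, and $x(s)=\xi(w(z))$. This solution $z$ is equivalent to the new information. All $y_j(z)$ are nonzero, and the new level sets are cut out by the affine equations $By(z)=z$.

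Parametrize $B$ by $z$ and by orthonormal coordinates on these affine spaces. Locally, the parametrization can be chosen Lipschitz, and it is one-to-one over $\mathcal M_6$. The linear map $w$ is onto $V^\perp$, so $\xi'(w(z))$ exists for almost every $z$. Differentiating $By(z)=z$ gives

$$(dB)\,y=(I-By'(z))\,dz.$$

The left side determines the component of $dB$ normal to the level set, through an isomorphism depending only on $z$. By the area formula [19], the new factor in $J_\tau$ is, up to a function of $z$,

$$|\det(I-By'(z))|=\big|\det\nolimits_{V^\perp}\big(I+(H^s-H^0)\,\xi'(w(z))\big)\big|.$$

Here we used $\det(I-XY)=\det(I-YX)$.

By (16), the last matrix has singular values in $[1/2,3/2]$. Changes of rank at most four in the $M_j$ change it by rank at most $4N$. The quotient of two such matrices has at most $4N$ eigenvalues different from one, each of modulus at most three. Each call thus multiplies $\Lambda$ by at most $3^{4N}$. □

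**Proposition 5.** *Let $x$ be the output after $T$ exact calls on (15), where $(2T+1)K<N$. Then $|\langle u_N,x_N\rangle|\le\frac\theta4\|x_N\|$ is overwhelmingly likely.*

**Proof.** We show that each call destroys quietness in at most one more group. Suppose that all $j\ge i$ are quiet, where $i$ starts a group. We may assume $x(0)\notin V$. Define

$$a_j(s)=\max_{v\in\{u_j,u_{j+1}\}}\big\|P_{D_j(V+\mathbb Rx(s))}v\big\|.$$

Comparing the two projectors gives

$$|a_j(s')-a_j(s)|\le\frac{\|x(s')-x(s)\|}{\operatorname{dist}(D_jx(s),V_j)}. \tag{17}$$

Strong convexity gives, for every $v\in V$,

$$\|x(s')-x(s)\|\le\frac2\Gamma\big\|(H^{s'}-H^s)(x(s)-v)\big\|. \tag{18}$$

Move $s$ from $0$ to $\mathbf 1$ along two segments. On the first, keep the probes $i,\dots,i+K-1$ at zero and raise all other coordinates together. On the second, raise these probes together. Use a grid of mesh at most $\theta\alpha/N^2$. Since $D_j\succeq(\alpha/N^2)I$, inequalities (16)–(18) show that every $a_j$ changes by at most $\theta/2$ per grid step.

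At each grid point, consider the previous transcript followed by that single partial call. Apply Lemma 2 and Proposition 4, with $X_j$ spanned by the block-$j$ components of $V$ and $x(s)$. There are only polynomially many such transcripts, so a union bound covers them all.

*First segment.* At $s=0$, the barrier gives $a_j\le\theta/4$ for $j\ge i+K$. At the next grid point these values are at most $3\theta/4$, so those indices are quiet. The $K$ probes are also quiet, since they have not been queried again. The barrier restores the bound $\theta/4$. By induction, this bound holds at the endpoint $\bar s$ of the segment.

*Second segment.* Let $h$ be a probe and $j$ a guard of the current group. The blocks of $B_h$ have norm at most $12$. Hence, for every $y$,

$$\|D_hB_hD_hy\|\le36\sum_a\omega_{ha}\|y_a\|\le36\sum_a\frac{\omega_{ha}}{\omega_{ja}}\,\|D_jy\|\le\frac{108}{\alpha}\|D_jy\|.$$

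Use this in (18) at $\bar s$, minimize over $v$, and apply (17). On the entire second segment,

$$|a_j(s)-a_j(\bar s)|\le\frac{216K}{\lambda\alpha\Gamma}\le\frac\theta2$$

for large $\Gamma_0$. All $K$ guards therefore stay quiet. The induction used on the first segment now applies with $i+K$ in place of $i$. It gives $a_j\le\theta/4$ for $j\ge i+2K$, up to and including $s=\mathbf 1$.

Initially all indices are quiet. After $T$ calls, all $j\ge1+2KT$ remain quiet. Apply Proposition 4 once more, including the output block $x_N$ in $X_N$. □

### 3.4. Linearized Subproblems

Now let $M_j$ act only on blocks $j$ and $j+1$. Choose independent uniform orthogonal matrices $R_{j,1},\dots,R_{j,\ell}$ on $\mathbb R^{2d}$, which we call *links*. Put

$$U_j=R_{j,\ell}\cdots R_{j,1},\qquad \widetilde M_j=U_jM_jU_j^T.$$

Set $w_{j,0}=(x_j,x_{j+1})$ and introduce variables $w_{j,1},\dots,w_{j,\ell}$. Let $w$ collect the vectors $w_{j,a}/\sqrt\ell$ for $1\le a<\ell$ and the vectors $w_{j,\ell}$. Define

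$$\mathcal Q(x,w)=\psi(x)+\frac\beta2\sum_j\Big[\ell\sum_{a=1}^\ell\|w_{j,a}-R_{j,a}w_{j,a-1}\|^2+\Big\|\Big(I-\frac{\widetilde M_j}{2\lambda\beta}\Big)w_{j,\ell}\Big\|^2-\|w_{j,\ell}\|^2\Big].$$

Work on $\mathcal G$, and put $Y_j=-M_j/\lambda+M_j^2/(4\lambda^2\beta)$. For large $\beta$, the function $\mathcal Q$ is strictly convex in $w$. Its minimizer $w=\Xi x$ has

$$w_{j,\ell}=U_j(I+Y_j/\beta)^{-1}w_{j,0}.$$

After undoing the rotations, the intermediate vectors interpolate linearly. Thus $\|w_{j,a}\|\le2\|w_{j,0}\|$, and $\|\Xi\|\le4$.

The minimum contribution of index $j$ is $\frac12w_{j,0}^TY_j(I+Y_j/\beta)^{-1}w_{j,0}$. Its matrix differs from $-M_j/\lambda$ by at most $\eta/8$ for large $\beta$. Consequently,

$$\mathcal Q(x,w)+\Pi(x)=\Psi_0(x)+\tfrac12(w-\Xi x)^TZ(w-\Xi x),\qquad Z\succ0, \tag{19}$$

where $\Psi_0$ satisfies Proposition 3.

Every variable in (1) is penalized, so we represent the free variable $w$ by differences. Let $O=(2n_0)^{-1/2}[I,\dots,I,-I,\dots,-I]$, with $n_0$ copies of each sign. With $\zeta=\eta^2/(9N)$, take

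$$\Psi(x,y)=\mathcal Q(x,Oy)+\tfrac\zeta2\|y\|^2+\Pi(x)+\Pi(y). \tag{20}$$

**Lemma 3.** *Let $n_0\ge C(1+\hat\kappa^2N^4)$ and $\sqrt k\ge\hat\kappa/\eta$. On $\mathcal G$, function (20) has initial gap at most $33N$. Its $\eta$-critical points satisfy $\|x_N\|\le8$ and $z_N\ge1/2$.*

**Proof.** The gap bound follows from (19). Let $(r,r')\in\partial\Psi(x,y)$ have norm at most $\eta$, and put $g=Z(Oy-\Xi x)$. Then

$$r+\Xi^Tg\in\partial\Psi_0(x),\qquad r'=O^Tg+\zeta y+s,\quad s\in\partial\Pi(y).$$

Pairing $(r,r')$ with $(x,y)$ and using Proposition 3(2), we obtain

$$\tfrac14\|x\|^2+\zeta\|y\|^2\le17N+\eta\|x\|+\eta\|y\|.$$

Hence $\zeta\|y\|^2\le18N+\eta\|y\|$, and so $\zeta\|y\|\le2\eta$.

For a unit vector $h$, let $v=2(O^Th)_+$. Then $v\ge0$, $Ov=h$, $\|v\|=\sqrt2$ and $\|v\|_\infty\le\sqrt{2/n_0}$. By (4),

$$-\langle g,h\rangle=\langle\zeta y+s-r',v\rangle\le3\sqrt2\,\eta+\hat\kappa\|y\|^2\sqrt{2/n_0}\le6\eta.$$

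Thus $\|r+\Xi^Tg\|\le25\eta$, and Proposition 3(3) applies. □

For (20), the matrix in (5) is $H=A_0^TA_0+H_1$. The rows of $A_0$ come from the first two terms in the brackets defining $\mathcal Q$, and $H_1$ is deterministic. On $\mathcal G$, we have $\|A_0\|^2\le C\ell^2$ and $\|H_1-\Gamma I\|\le C$, with $C$ independent of $\Gamma_0$. Thus $H_1\succ0$ and (6) holds for large $\Gamma_0$. We realize (5) by

$$A=\sqrt{\frac m\Gamma}\begin{pmatrix}A_0\\H_1^{1/2}\end{pmatrix},\qquad b=Ax^0-\sqrt{\frac\Gamma m}\begin{pmatrix}0\\H_1^{-1/2}\nabla f(x^0)\end{pmatrix},$$

with $\nabla f(x^0)$ as prescribed there.

A round can be answered by submitting at most $\mathsf w$ vectors simultaneously to each $R_{j,a}$, $R_{j,a}^T$ and $\widetilde M_j$. Given $u_1$, one extra round supplies $b$.

A vector submitted to $R_{j,a+1}$ or $R_{j,a}^T$ lies in *layer $a$*. One submitted to $\widetilde M_j$ lies in layer $\ell$. Let $W_j(t)$ be the span of all these vectors up to round $t$, transported by the links to layer $\ell$. The space $V_j$ is $U_j^T$ times the span of the vectors submitted to $\widetilde M_j$.

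**Lemma 4** (delay). *The following is overwhelmingly likely for all $j$ and all $t\le N\ell$. If $U_ju_j$ and $U_ju_{j+1}$ have projections of norm at most $\theta/4$ onto $W_j(t)$, then $j$ is quiet after round $t+\ell$.*

**Proof.** Fix $j$ and $t$. Condition on all the vectors $u_i$ and on the matrices and links with other indices. We drop the index $j$ from the links. Let $r$ bound the number of vectors submitted through round $t+\ell$, and assume $d\ge r$.

First remove the mean of $M_j$. Then $\widetilde M_j$ is independent of the links, and we condition on it. The matrices $T_a=R_\ell\cdots R_{a+1}$, $0\le a<\ell$, are independent and uniform. Put $T_\ell=I$.

We disclose additional information as follows. We maintain a subspace $W$ and an index $a$, starting from $W=\{0\}$ and $a=0$. The links $R_1,\dots,R_a$ and the restrictions $T_h^T|_W$, $h\ge a$, are known. To *absorb* a vector $v$ in layer $h\ge a$, reveal $T_hv$, add it to $W$, and reveal the enlarged restrictions.

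Through round $t$, absorb every submitted vector, so that $W=W_j(t)$. In each of the next $\ell$ rounds, absorb the vectors in layers $h>a$, reveal $R_{a+1}$, and increase $a$ by one. Since $R_h=T_h^TT_{h-1}$, this information determines every answer.

Throughout, $T_a,\dots,T_{\ell-1}$ remain conditionally independent and uniform subject to their known restrictions. Absorption preserves this property by orthogonal invariance. Revealing $R_{a+1}=T_{a+1}^TT_a$ preserves it for the remaining matrices, because the conditional law of this link does not depend on them.

Fix $v\in\{u_j,u_{j+1}\}$. The component of $U_jv=T_aR_a\cdots R_1v$ in $W^\perp$ is conditionally uniform on a sphere of radius at most one, and $\dim W^\perp\ge d$. After round $t$, each new unit direction $e\perp W$ comes from some $T_h$ with $h>a$. It is conditionally independent of that component. Comparing spherical and Gaussian moments gives

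$$\mathbb E\big[\exp\big(d\langle e,U_jv\rangle^2/4\big)\mid\text{past}\big]\le\sqrt2.$$

Failure requires $\|P_WU_jv\|^2$ to grow by $15\theta^2/16$ for one of the two vectors $v$. Its probability is at most $2^{1+r/2}e^{-15d\theta^2/64}$.

Now restore the mean $S$ of $M_j$. Stop after round $t+\ell$, or just before answering the first round that would destroy quietness. Given the links, the likelihood ratio of the stopped transcript is $\mathcal L_S$, and $\|\mathcal PS\|_F^2\le4\lambda^2\theta^2$. By (11), its second moment is at most $e^{2d\lambda^2\theta^2}$. Failure is determined by the links and this transcript. Since $2\lambda^2<15/64$, the Cauchy–Schwarz inequality and a union bound complete the proof. □

**Proposition 6.** *Let $(x,y)$ be the output after $T\ell$ rounds on (20), counting the round that supplies $b$. If $(T+1)K<N$, then $|\langle u_N,x_N\rangle|\le\frac\theta4\|x_N\|$ is overwhelmingly likely.*

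**Proof.** Given the links, the transcript is 1-regular. Suppose that all $j\ge i$ are quiet after round $t$. Apply Proposition 4 with $X_j$ spanned by the block-$j$ components of $U_{j-1}^TW_{j-1}(t)$ and $U_j^TW_j(t)$. This verifies the hypothesis of Lemma 4 for all $j\ge i+K$. Those indices remain quiet through round $t+\ell$.

After $T\ell$ rounds, all $j\ge1+TK$ are therefore quiet. Apply Proposition 4 again, with $x_N\in X_N$. □

### 3.5. Complexity Theorems

In both theorems, $c>0$ is an absolute constant, $\phi$ satisfies Assumption 1, $L>m$, $\vartheta=1-m/L$, and $0<\varepsilon^2\le c\vartheta m\Delta$.

**Theorem 1.** *There is a distribution on $\mathcal F(L,\Delta)$ under which every randomized algorithm making at most*

$$c\,\vartheta\,m\Delta/\varepsilon^2$$

*exact calls returns an $\varepsilon$-critical point with probability at most $1/100$.*

**Theorem 2.** *For every $\mathsf w\ge1$, there is a distribution on $\mathcal F(L,\Delta)$ under which every randomized algorithm using at most*

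$$c\,\vartheta\,\sqrt{Lm}\,\Delta/\varepsilon^2$$

*rounds of width $\mathsf w$ returns an $\varepsilon$-critical point with probability at most $1/100$.*

*In both theorems, the dimensions are polynomial in $m\Delta/\varepsilon^2$, $L/m$, $\kappa\varepsilon/(\vartheta m)^2$ and, for Theorem 2, $\mathsf w$.*

**Proof.** Use (15) for Theorem 1 and (20) for Theorem 2, conditioned on $\mathcal G$. Take $d$ to be a sufficiently large polynomial in $N,\ell,\mathsf w,\hat\kappa$. By (5) and (6), the instances lie in $\mathcal F(L,\Delta)$.

By Proposition 3 and Lemma 3, a successful output has $x_N\ne0$ and $\langle u_N,x_N\rangle\ge\|x_N\|/16$. Since $\theta/4<1/16$, Propositions 5 and 6 exclude this within $cN$ calls or $cN\ell$ rounds, except with probability $e^{-cd}/\mathbb P(\mathcal G)\le1/100$. Finally, $N$ has order $\vartheta m\Delta/\varepsilon^2$ and $\ell\ge\frac12\sqrt{L/m}$. □

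## 4. Discussion

For $L\ge2m$ and $m\Delta/\varepsilon^2\ge C\log(L/m)$, the theorems match Propositions 1 and 2.

**Table 1.** Worst-case randomized complexity on $\mathcal F(L,\Delta)$ in this range.

| Access to $f$ | Complexity | Attained by |
|---|---|---|
| Exact convex subproblems | $\Theta(m\Delta/\varepsilon^2)$ | IRL1 |
| Products with $A$ and $A^T$ | $\Theta(\sqrt{Lm}\,\Delta/\varepsilon^2)$ | Algorithm 1 |

Consider the linearized IRL1 of [1] with proximal parameter $L$. A step of length $h$ lowers $F$ by at least $Lh^2/2$ and leaves a subgradient of norm at most $2Lh$. The method thus needs at most $8L\Delta/\varepsilon^2+1$ steps. For any fixed ratio $L/m>1$, it is optimal up to a constant even among algorithms that solve convex subproblems exactly at unit cost.

The lower-bound proofs use only convexity of $\pi$ and (4). The indicator of $[0,\infty)$ has these properties. Both theorems therefore also hold for the quadratic program $\min_{x\ge0}\frac12\|Ax-b\|^2-\frac m2\|x\|^2$, started at zero, with the same oracles.

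The results are worst-case statements with very small constants. They do not predict performance for Gaussian or partial cosine measurements. The exact oracle does not include nonconvex subproblems or indefinite Newton systems. Smooth penalties such as $\log(1+\rho t^2)$ fall outside Assumption 1, and faster rates are available for them (see [8,9]).

## 5. Conclusions

For least squares with a penalty satisfying Assumption 1, we determined the oracle complexity of finding a critical point when $L\ge2m$ and the tolerance is small. No randomized choice of convex subproblems improves on IRL1 by more than a constant factor in the worst case. Replacing exact subproblems by matrix–vector products multiplies the optimal number of oracle calls by $\Theta(\sqrt{L/m})$. The corresponding complexities for a fixed smooth penalty are not determined here.
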